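\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\A}{\mathcal{A}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Fix}{\mathrm{Fix}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\para}[1]{\medskip\noindent{\bf #1}}

\title{Flattening Games across Time Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a two-level discounted game can be replaced by one classical
discounted game that has exactly the same values for all positive real rewards.
Probabilities and discount factors are rational, and the new rewards must be
linear functions of the old ones. We call such a replacement a flattening.
A flattening of polynomial size always exists if its discount factor may be close
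to~1. Our main result concerns discount factor $1/2$, with large coefficients of
both signs allowed in the linear functions. Here the worst-case size of a
flattening is polynomially related to the Boolean circuit complexity of simple
stochastic games. A recent algorithm for those games then gives flattenings of
quasi-polynomial size. Two-level Markov decision processes flatten into
two-player games of polynomial size.
\end{abstract}

\section{Introduction}

Discounted stochastic games charge one unit of time for every move. Chatterjee
and Majumdar~\cite{CM10} proposed \emph{two-level} discounted games for systems
in which some decisions are much faster than others. Rewards are paid, and time
passes, only at upper level states. Between two such states the players play a
lower level reachability game, which is not discounted however long it lasts.

It is natural to ask how much the second level adds. The analysis in~\cite{CM10}
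does pass to a one-level game, but that game is built from optimal strategies, so
it changes when the rewards change. Consider a firm that holds a negotiation
between any two production periods. The rules of the negotiation are fixed, while
prices vary. A one-level model of the firm should be written down once and be
correct at all prices.

We therefore look for a \emph{flattening}: a fixed one-level game, with rewards
that are fixed linear functions of the original rewards, that always has the
original values. An exponential flattening is easy to find: let the players
announce memoryless strategies, and pay the resulting expectation. The classical
polynomial reductions between reachability and discounted
games~\cite{Con92,ZP96,AM09} do not give flattenings. They perturb the values and
undo the perturbation by rounding, which needs inputs of bounded precision.

We first show that a flattening of polynomial size exists if its discount factor
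may be exponentially close to~1. Our main result is about flattenings with
discount factor $1/2$. Let $F(n)$ be the size that they need for games of
size~$n$, and let $T(n)$ be the Boolean circuit complexity of simple stochastic
games. We prove that, for a constant $c$,
\[
F(n)\le \big(n\,T(n^c)\big)^c
\qquad\text{and}\qquad
T(n)\le \big(n\,F(n^c)\big)^c .
\]
Moreover, a single one-level game graph serves all two-level games of size at
most~$n$. With the algorithm of~\cite{OAI26} we obtain
$F(n)\le 2^{O(\log^2 n)}$. For Markov decision processes we obtain polynomial
size, though the flattening has two players. These flattenings use negative
rewards and very large coefficients, whose binary length is counted in the size.
If an error of $2^{1-d}$ times the largest reward is allowed, and the discount
factor may be closer to~1, then coefficients of magnitude $O(nd^2)$ suffice.

An algorithm does not by itself give a flattening. It reads finitely many digits
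and branches on them, whereas the value of a fixed game is continuous in the
rewards and has to be right for rewards of unlimited precision. The closest
earlier work meets this difficulty for feed-forward circuits over $\max$, $+$
and~$-$. Hertrich and Sering~\cite{HS23} give exact circuits for minimum spanning
trees and maximum flows. The recent preprint~\cite{VEF26} obtains such circuits
from efficient optimization, and we use its encoding of bits at a real scale. The
optimum of a linear objective is convex in that objective, while the value of a
game need not be convex in the rewards. There is also an arithmetic obstacle: we
show that feed-forward circuits with rational constants need exponentially many
bits even for some two-level Markov decision processes.

Technically, we decompose the reward vector by the method of Frank and
Tardos~\cite{FT87}, which reduces the value at a real point to values at a few
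integer points. Two further ingredients make a game out of this. First, a cycle
through a probabilistic state can divide exactly by an integer that the game has
itself computed. Second, although every continuous way of reading digits fails
somewhere, we give $2k^2+1$ explicit ways of running the whole decomposition in
dimension~$k$, of which at most $k^2$ fail on any input. Digit
extraction~\cite{BMM98}, folding~\cite{Tel16}, and medians of shifted
copies~\cite{LSYZ21} are borrowed from the study of neural networks. Simulating
straight-line programs by game values is in the spirit of~\cite{BKNPS19}.

\section{Definitions}

\noindent{\bf Notation.}
We write $\norm{x}$ for the maximum norm and $\norm{x}_1$ for the sum norm.
Floors of vectors are taken coordinatewise. The size of a finite object is the
length of its binary encoding.

\para{Game graphs and strategies.}
A \emph{game graph} is a finite directed graph $(S,E)$ in which every state has a
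successor. Each state belongs to player~1, belongs to player~2, or is
probabilistic. A probabilistic state $s$ has a rational distribution
$\delta(s,\cdot)$ on its successors. If one player owns no state, the graph is a
\emph{Markov decision process} (MDP). A \emph{strategy} maps each history ending
in a state of its player to a distribution on the successors. It is \emph{pure
memoryless} if it always picks one successor that depends only on the current
state.

\para{Two-level discounted games.}
A \emph{two-level arena} $\A$ consists of a game graph, a set $S_u\subseteq S$ of
upper level states, and a rational discount factor $0<\beta<1$. As
in~\cite{CM10}, player~1 must be able to reach $S_u$ with probability~1 from every
state. Let $r\in\reals_{>0}^{S_u}$ be a reward vector. A play that visits the
upper level states $u_0,u_1,\dots$ has payoff
\[
(1-\beta)\sum_{j\ge0}\beta^j r(u_j).
\]
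(In~\cite{CM10} the exponents start at~1, which multiplies all payoffs
by~$\beta$.) Player~1 maximizes the expected payoff and player~2 minimizes it.
The value at $s$ is denoted $\val_\A(r)(s)$.

The arena is \emph{one-level} if $S_u=S$. We then allow arbitrary real rewards,
since adding a number to all rewards adds it to all values. The \emph{horizon} of
a one-level arena is $1/(1-\beta)$. Its values are the unique solution of
\begin{equation}\label{eq:shapley}
v(s)=(1-\beta)\,r(s)+\beta\cdot\mathop{\mathrm{opt}}_{(s,t)\in E} v(t),
\end{equation}
where opt is the maximum, minimum or expectation according to the type
of~$s$~\cite{Sha53,FV97}. For $\beta=1/2$ and rational rewards they can be
computed in polynomial time~\cite{HMZ13}.

\para{Flattenings.}
A \emph{flattening} of $\A$ consists of a one-level arena $\A'$, a map
$\iota:S\to S'$, and a rational matrix $\Lambda$, such that
\[
\val_\A(r)(s)=\val_{\A'}(\Lambda r)(\iota(s))
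\qquad\text{for all } s\in S \text{ and all } r\in\reals_{>0}^{S_u}.
\]
Its size includes the size of $\Lambda$. Let $F(n)$ be the least number such that
every two-level arena of size at most $n$ has a flattening with discount factor
$1/2$ and size at most $F(n)$.

\para{Simple stochastic games.}
A \emph{simple stochastic game} has two sinks with payoffs $0$ and~$1$. Every
other state has two successors, probabilistic states toss fair coins, and plays
that avoid the sinks pay~$0$. The problem SSG asks whether the value of a given
state is at least $1/2$. Let $T(n)\ge1$ be the least size of a Boolean circuit
that decides SSG on instances of size at most~$n$. We use the following two
results. The first is from a recent preprint, and is needed only for
Corollary~\ref{cor:main}(1).

\begin{theorem}[\cite{OAI26}]\label{thm:qp}
SSG can be decided deterministically in time $2^{O(\log^2 n)}$.
\end{theorem}

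\begin{theorem}[Simultaneous approximation~\cite{LLL82}]\label{thm:lll}
Given $\alpha\in\mathbb{Q}^k$ and a rational $0<\varepsilon<1$, one can find in
polynomial time $p\in\ints^k$ and an integer $q$ with
$1\le q\le 2^{k^2}\varepsilon^{-k}$ and $\norm{q\alpha-p}\le\varepsilon$.
\end{theorem}

\para{The terminal form.}
Modify $\A$ so that each visit to an upper level state $u$ begins with a chance
move. With probability $1-\beta$ this move leads to a terminal state with payoff
$r(u)$. Plays that never terminate pay~$0$. This \emph{terminal form} has the
same values as~$\A$, and it makes sense for all $r\ge0$. After scaling the
payoffs it is a reachability game, so both players have pure memoryless
strategies that are optimal from all states~\cite{Con92,FV97}.

A function $f:\reals_{\ge0}^k\to\reals$ is a \emph{max-min function of height
$B$} if $f(x)=\max_\sigma\min_\pi\gamma_{\sigma\pi}\cdot x$, where $\sigma$ and
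$\pi$ range over finite sets and each $\gamma_{\sigma\pi}$ has the form $P/Q$
with $P\in\ints^k$, $\norm{P}\le2^B$, and $Q\in\{1,\dots,2^B\}$.

\begin{lemma}\label{lem:form}
The map $r\mapsto\val_\A(r)(s)$ is a $1$-Lipschitz max-min function whose height
is polynomial in the size of~$\A$. Given $\A$, $s$ and a rational $r\ge0$, it can
be evaluated exactly in polynomial time with an oracle for SSG. For MDPs no
oracle is needed.
\end{lemma}

\begin{proof}
Let $\sigma$ and $\pi$ range over pure memoryless strategies, and let
$\gamma_{\sigma\pi}$ list the probabilities of reaching the terminal states. Then
$\norm{\gamma_{\sigma\pi}}_1\le1$, and Cramer's rule bounds the height. Rational
probabilities and thresholds can be simulated by fair coins~\cite{ZP96}. Hence
binary search with the oracle, followed by rational reconstruction, finds the
value. For MDPs we use linear programming.
\end{proof}

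\section{Flattening and Computational Complexity}

We first flatten with an unrestricted discount factor. We then show that games
with discount factor $1/2$ can express every max-min function that is easy to
evaluate, and derive the bounds on $F(n)$.

\para{Flattening with a long horizon.}
A game with terminal states is \emph{stopping} if it terminates with
probability~1 under all strategies. Stopping games become discounted games under
the rescaling of Hoffman and Veinott~\cite{Vei69}; see~\cite{AG13} for two
players. The terminal form need not be stopping, but we can make it so without
changing any value.

\begin{theorem}\label{thm:long}
Given a two-level arena, one can compute in polynomial time a flattening with
$\Lambda\ge0$. Its discount factor may be exponentially close to~$1$.
\end{theorem}

\begin{proof}
Let the terminal form have $N$ states. Add a counter that starts at~$0$ and
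increases with every move from a state of either player. At a probabilistic
state, player~1 first names a successor. The counter increases if chance picks
that successor, and is reset to~$0$ otherwise. If the counter reaches $N$, the
game terminates with payoff~$0$. This game is stopping, because $N$ correct
predictions in a row have probability bounded away from zero.

Fix $r>0$. Since the counter can only lower payoffs, it does not raise the
values. Conversely, let $\sigma$ be pure memoryless and optimal in the terminal
form. All values there are positive, because player~1 can reach~$S_u$. So from no
state can player~2 prevent termination against~$\sigma$ with certainty. The usual
attractor construction therefore ranks all states by numbers in
$\{0,\dots,N-1\}$ such that the moves of $\sigma$, all moves of player~2, and some
move from each probabilistic state decrease the rank. Let player~1 follow
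$\sigma$ and name such a move. Then counter plus rank stays below~$N$. Hence the
value at $(s,0)$ is $\val_\A(r)(s)$.

Let $v$ be the value vector of the counter game. Let $\mu(s)$ be the largest
expected number of states visited from $s$ when the players cooperate, so that
$\mu=1$ at terminal states. The vector $\mu$ does not depend on $r$ and is found
by linear programming. Put $\mu^*=\max_s\mu(s)$ and $\beta'=1-1/(2\mu^*)$, so
that $\mu(s)-1\le\beta'^2\mu(s)$. We modify the game as follows.
\begin{enumerate}
\item On each edge $(s,t)$ leaving a state of a player, insert a probabilistic
state that continues to $t$ with probability $\mu(t)/(\beta'^2\mu(s))$.
\item At a probabilistic state $s$ of the counter game, replace $\delta(s,t)$ by
$\delta(s,t)\mu(t)/(\beta'\mu(s))$.
\item Send all remaining probability to a new absorbing sink. Make each terminal
state absorbing, with its payoff as reward. All other rewards are~$0$.
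\end{enumerate}
By~\eqref{eq:shapley}, the value at $s$ for discount factor $\beta'$ is
$v(s)/\mu(s)$. Finally, let $\iota(s)$ be a new state of reward~$0$ that moves to
$(s,0)$ with probability $\mu(s,0)/\mu^*$ and to the sink otherwise, and multiply
all rewards by $\mu^*/\beta'$.
\end{proof}

\para{Programs.}
A \emph{program} is a sequence of real-valued gates. Each gate is an input, the
constant~$0$, or one of
\[
\max(g,g'),\qquad \min(g,g'),\qquad g+g',\qquad -g,\qquad g/2,\qquad
\Fix(g,b_1,\dots,b_m)
\]
applied to earlier gates. Here $m\ge8$ is a power of two, and
$\Fix(g,b_1,\dots,b_m)$ is the solution $z$ of
\begin{equation}\label{eq:fix}
z=g+\sum_{i=1}^m\min\big(2^{-m-i}z,\;b_i\big).
\end{equation}
The right side is a contraction in $z$, so the solution exists and is unique for
all real arguments. Every gate returns~$0$ when all its arguments are~$0$.
Multiplication by $2^j$ takes $|j|$ gates.

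\begin{lemma}\label{lem:compile}
Given a program, one can compute in polynomial time a one-level arena with
discount factor $1/2$ and fair coins, a power of two $C$, and rewards of the form
$0$ or $\pm Cx_i$, such that each gate equals the value of a designated state for
all real inputs~$x$.
\end{lemma}

\begin{proof}
Start with absorbing states of rewards $x_i$, $-x_i$ and~$0$. All other states
have reward~$0$. A state \emph{represents $g$ with exponent $e$} if its value is
$2^{-e}g$. A \emph{delay}, that is, a new state with one successor, raises the
exponent by one. So we can give the arguments of a gate a common exponent~$e$.

We represent both $g$ and $-g$ for every gate~$g$. The second representation is
built like the first, from the negated arguments and with the players exchanged.
Thus negation needs no new state. A state of player~1 or player~2 represents a
maximum or minimum with exponent $e+1$. A fair coin represents a sum with exponent
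$e+2$. A delay represents $g/2$ with exponent~$e$.

For a gate $\Fix$ with $m=2^a$, create a state $Z$. For each $i$ create a
player-2 state with two moves. One leads to the state for $b_i$. The other leads
to $Z$ through $m+i-2a-3\ge0$ delays. Join these $m$ states by a complete binary
tree of fair coins. Let $Z$ toss a fair coin between the root of this tree and
the state for $g$, delayed to exponent $e+2a+1$. Write the value of $Z$ as
$2^{-(e+2a+3)}z$. Then the $i$th player-2 state has value
$2^{-e-1}\min(2^{-m-i}z,b_i)$, and equation~\eqref{eq:shapley} at $Z$
is~\eqref{eq:fix}. So $Z$ represents the gate.

All exponents are polynomially bounded. Delay all gates to a common exponent
$e^*$, and multiply the rewards by $C=2^{e^*}$.
\end{proof}

\para{Computing with bits.}
Following~\cite{VEF26}, a bit $b$ is given \emph{at scale} $\rho>0$ by a gate of
value $b\rho$. With a gate for $\rho$, the operations $\min$, $\max$ and
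$g\mapsto\rho-g$ simulate any Boolean circuit at that scale. A bit at a larger
scale is brought to scale $\rho$ by $g\mapsto\min(g,\rho)$. The next lemma is the
only use of $\Fix$.

\begin{lemma}\label{lem:mult}
A program of size polynomial in $m$ computes $\lambda P/Q$ from $\rho>0$, from
$\lambda\in[0,\rho]$, and from integers $|P|<2^m$ and $1\le Q<2^m$ given in binary
at scale~$\rho$.
\end{lemma}

\begin{proof}
We may assume that $m\ge8$ is a power of two. By treating the positive and
negative parts of $P$ separately, we may assume $P\ge0$. A Boolean circuit
computes $Q'=\lfloor 2^{2m}/Q\rfloor$ and the bits $\varepsilon_i$ of
\[
\varepsilon=1-2^{-2m}QQ'=\sum_{i=1}^m\varepsilon_i2^{-m-i}.
\]
The number $z=\lambda/(1-\varepsilon)$ lies in $[0,2\rho]$, so
$\min(2^{-m-i}z,\varepsilon_i\rho)=\varepsilon_i2^{-m-i}z$. Hence
$z=\Fix(\lambda,\varepsilon_1\rho,\dots,\varepsilon_m\rho)$. If
$PQ'=\sum_j b_j2^j$ in binary, then
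\[
\lambda P/Q=2^{-2m}PQ'z=\sum_j2^{j-2m}\min(z,\,2b_j\rho).\qedhere
\]
\end{proof}

\para{From real rewards to integer rewards.}
Fix $k$ and $B$, and put
\[
H=k2^{2B+1},\qquad R=2^{k^2}(4H)^k,\qquad M=HR+1 .
\]
Let $W$ be the least power of two with $W\ge16HR$. All these numbers have
polynomially many bits. We use the following version of the decomposition
of~\cite{FT87}.

The \emph{run} on $x\in\reals_{\ge0}^k$ with \emph{offset} $0<\theta\le1/2$ starts
with $y_1=x$ and $z_0=0$. As long as $y_j\ne0$, step $j$ does the following.
\begin{enumerate}
\item Let $\rho_j=\norm{y_j}$ and $w=\lfloor Wy_j/\rho_j+\theta\rfloor$, where
$\theta$ is added to every coordinate.
\item Let $i$ be the first index that maximizes $|w_i|$, and let
$\lambda_j=|(y_j)_i|$.
\item Apply Theorem~\ref{thm:lll} to $w/|w_i|$ and $\varepsilon=1/(4H)$, obtaining
$p_j$ and $q_j\le R$.
\item Let $y_{j+1}=y_j-\lambda_jp_j/q_j$ and $z_j=Mz_{j-1}+p_j$.
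\end{enumerate}

\begin{lemma}\label{lem:run}
The run has at most $k$ steps, the scales $\rho_j$ decrease,
$\norm{p_j}\le q_j$, and each $z_j$ lies in $\{0,\dots,M^k\}^k$. For every
max-min function $f$ of height $B$,
\begin{equation}\label{eq:sum}
f(x)=\sum_j\lambda_j\,\frac{f(z_j)-Mf(z_{j-1})}{q_j}.
\end{equation}
\end{lemma}

\begin{proof}
In step $j$ we have $\norm{Wy_j/\rho_j-w}\le1$. Thus $|w_i|\ge W-1$ and
$W\lambda_j/\rho_j\ge W-2$, and so
$\norm{y_j/\lambda_j-w/|w_i|}\le2/(W-2)\le1/(4HR)$. It follows that
\begin{equation}\label{eq:near}
\norm{q_jy_j/\lambda_j-p_j}\le\frac1{2H},
\qquad\text{that is,}\qquad
\norm{y_{j+1}}\le\frac{\lambda_j}{2Hq_j}.
\end{equation}
So the scales decrease. Wherever $q_jy_j/\lambda_j$ has an integer coordinate,
$p_j$ agrees with it. Hence $y_{j+1}$ vanishes at $i$ and wherever $y_j$ does, so
there are at most $k$ steps and $x=\sum_j\lambda_jp_j/q_j$. The integer vector
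$p_j$ is within distance less than~$1$ of $q_jw/|w_i|$, so $\norm{p_j}\le q_j$.
This gives $\norm{z_j}\le M^j$.

Call $a\in\ints^k$ \emph{small} if $\norm{a}_1\le H$. If $a$ is small and
$a\cdot p_j\ne0$, then by~\eqref{eq:near} the number $a\cdot y_j$ has the sign of
$a\cdot p_j$. If $a\cdot p_j=0$, then $a\cdot y_j=a\cdot y_{j+1}$. So $a\cdot x$
has the sign of the first nonzero term of $a\cdot p_1,a\cdot p_2,\dots$, and is
zero if there is none. Since $|a\cdot p_l|<M$ for all $l$, the same rule applied
to the first $j$ terms gives the sign of $a\cdot z_j$. Therefore
\begin{equation}\label{eq:conform}
a\cdot x\ge0\ \text{ implies }\ a\cdot z_j\ge0
\qquad\text{for all small } a \text{ and all } j.
\end{equation}
Unit vectors are small, so $z_j\ge0$.

Choose $\gamma$ among the vectors $\gamma_{\sigma\pi}$ with $f(x)=\gamma\cdot x$.
Then some $\sigma$ satisfies $\gamma_{\sigma\pi}\cdot x\ge\gamma\cdot x$ for
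all~$\pi$, and every $\sigma$ satisfies
$\gamma_{\sigma\pi}\cdot x\le\gamma\cdot x$ for some~$\pi$. After clearing
denominators, each difference $\gamma_{\sigma\pi}-\gamma$ is small.
By~\eqref{eq:conform} the same inequalities hold at $z_j$, so
$f(z_j)=\gamma\cdot z_j$. Hence $f(z_j)-Mf(z_{j-1})=\gamma\cdot p_j$, which
proves~\eqref{eq:sum}.
\end{proof}

\para{Avoiding the discontinuities.}
A program is continuous, so it cannot compute the floor in a run on all inputs.
Call a run \emph{safe} if, in every step, every coordinate of
$Wy_j/\rho_j+\theta$ is at distance at least $\theta/2$ from the integers. The
vectors $y_j$ themselves depend on~$\theta$, so it is not enough to choose offsets
with disjoint unsafe intervals. We use instead that linear forms in $x$ with
bounded integer coefficients take values of only $k$ orders of magnitude. Put
\[
A=3W(2R)^k,\qquad \Gamma=k\cdot k!\,A^k,
\]
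and let $\Theta$ be the least power of two larger than $3\Gamma^3$.

\begin{lemma}\label{lem:safe}
For every $x\in\reals_{\ge0}^k$, at most $k^2$ of the runs with offsets
$\theta_h=\Theta^{-h}$, $h=1,2,\dots$, are unsafe.
\end{lemma}

\begin{proof}
A \emph{magnitude} is a nonzero number $|a\cdot x|$ with $a\in\ints^k$ and
$\norm{a}\le A$. We claim that among any $k+1$ magnitudes, two are within a
factor $\Gamma$ of each other. By Cramer's rule, their vectors satisfy a
nontrivial integer relation $\sum_l n_la_l=0$ with $|n_l|\le k!A^k$. Among the
indices with $n_l\ne0$, the largest magnitude is then at most $\Gamma$ times the
second largest. This proves the claim.

Consider one run. We have $q_jy_{j+1}=q_jy_j\mp(y_j)_ip_j$. By induction,
$q_1\cdots q_{j-1}y_j$ is the product of $x$ with an integer matrix whose entries
are at most $(2R)^{j-1}$ in absolute value. Suppose that run $h$ is unsafe in
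step $j$ and coordinate~$l$. Then for an integer $w'$ with $|w'|\le W+1$,
\[
\frac{\theta_h}2<\frac{w'\rho_j-W(y_j)_l}{\rho_j}<\frac{3\theta_h}2 .
\]
Up to sign, $\rho_j$ is a coordinate of $y_j$. Multiplying numerator and
denominator by $q_1\cdots q_{j-1}$, we obtain magnitudes $X_h$ and $Y_h$ with
$\theta_h/2<X_h/Y_h<3\theta_h/2$.

Suppose that more than $k^2$ runs are unsafe. Take a maximal set of them whose
numbers $Y_h$ are pairwise more than a factor $\Gamma$ apart. By the claim it has
at most $k$ members, and every $Y_h$ is within a factor $\Gamma$ of the number of
some member. So there are $k+1$ unsafe runs whose numbers $Y_h$ are pairwise
within a factor~$\Gamma^2$. For any $h<h'$ among them,
\[
\frac{X_h}{X_{h'}}\ge\frac{\theta_h}{3\theta_{h'}\Gamma^2}
\ge\frac{\Theta}{3\Gamma^2}>\Gamma .
\]
This contradicts the claim.
\end{proof}

\begin{theorem}[From circuits to programs]\label{thm:general}
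Let $(f_\kappa)$ be max-min functions of height $B$ on $\reals_{\ge0}^k$, indexed
by a set of codes $\kappa\in\{0,1\}^n$. Suppose that a Boolean circuit computes
the fraction $f_\kappa(z)$ from $\kappa$ and $z\in\{0,\dots,M^k\}^k$. Then one can
construct, in time polynomial in $k$, $B$, $n$ and the size of the circuit, a
program that returns $f_\kappa(x)$ on input $(x,\tau\kappa)$, for every code
$\kappa$, every real $x\ge0$, and every $\tau\ge\norm{x}$.
\end{theorem}

\begin{proof}
We first build a program for one offset $\theta=\theta_h$ that is correct when
the run is safe. It has $k$ stages. Stage $j$ receives $y_j$, and the bits of
$\kappa$ and $z_{j-1}$ at scales at least $\rho=\norm{y_j}$. It computes $\rho$
and brings these bits to scale~$\rho$. If $\rho=0$, then all further gates of this
stage and of the later stages are~$0$, as required. So assume $\rho>0$.

For each coordinate $l$, let $g=W(y_j)_l+(W+\theta)\rho$. This number lies in
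$[0,4W\rho)$. For $e=\log_2W+1,\dots,1,0$ in this order, compute
\[
b_e=\min\Big(\rho,\ \max\big(0,\ \tfrac2\theta(g-2^e\rho)\big)\Big),
\qquad\text{and replace } g \text{ by } g-2^eb_e .
\]
By safety, $g/\rho$ stays at distance at least $\theta/2$ from the integers. So
$b_e=\rho$ if $g>2^e\rho$, and $b_e=0$ otherwise. Thus the $b_e$ are the bits of
$w_l+W$ at scale~$\rho$.

A Boolean circuit, simulated at scale $\rho$, now computes $p_j$, $q_j$, $z_j$,
the fraction $(f_\kappa(z_j)-Mf_\kappa(z_{j-1}))/q_j$, and bits $\chi_l$ that
indicate whether $l$ is the index $i$ chosen in the step. It uses the algorithm
of Theorem~\ref{thm:lll} and two copies of the given circuit. Next,
$\lambda_j=\sum_l\min(|(y_j)_l|,\chi_l\rho)$. Lemma~\ref{lem:mult} then gives
$y_{j+1}$ and the $j$th term of~\eqref{eq:sum}. By Lemma~\ref{lem:run}, the sum of
these terms over all stages is $f_\kappa(x)$.

Build this program for $h=1,\dots,2k^2+1$, and return the median of the results,
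using a sorting network of $\min$ and $\max$ gates. An unsafe run returns some
real number, since all gates are defined everywhere. By Lemma~\ref{lem:safe}, more
than half of the results equal $f_\kappa(x)$, and hence so does the median. Each
$\log(1/\theta_h)$ is polynomial in $k$ and $B$, which gives the time bound.
\end{proof}

\para{Flattening with discount factor $1/2$.}
We can now prove the main result. The rewards encode the whole two-level arena,
including its probabilities and its discount factor.

\begin{theorem}\label{thm:main}
There is a constant $c$ such that for all $n\ge2$,
\[
F(n)\le \big(n\,T(n^c)\big)^c
\qquad\text{and}\qquad
T(n)\le \big(n\,F(n^c)\big)^c .
\]
The first bound is achieved with a single one-level arena, with fair coins, for
all two-level arenas of size at most~$n$.
\end{theorem}

\begin{proof}
Encode an arena $\A$ of size at most $n$ by a padded string
$\kappa\in\{0,1\}^n$, with its states numbered within $\{1,\dots,n\}$. Take
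$k=n$. For a fixed number $s$, let $f_\kappa(x)$ be the value at $s$ when each
upper level state $u$ has reward~$x_u$, or $0$ if there is no state~$s$. By
Lemma~\ref{lem:form}, Theorem~\ref{thm:general} applies with polynomial height.
Its circuit has polynomial size apart from polynomially many copies of a circuit
for SSG on instances of polynomial size. Join the $n$ resulting programs and apply
Lemma~\ref{lem:compile}. The arena obtained depends only on~$n$. Given $\A$ and
$r>0$, let $x$ be $r$ extended by zeros, and let $\tau=\sum_ur(u)\ge\norm{x}$. The
input $(x,\tau\kappa)$ is linear in~$r$, so we have a flattening of~$\A$.

For the converse, recall that the value of a simple stochastic game can be
recovered in polynomial time from that of a stopping one~\cite{Con92}. Describe a
game on states $1,\dots,m$ by giving each state an \emph{instruction} from
$\{0,1\}\cup(\{\max,\min,\mathrm{avg}\}\times\{1,\dots,m\}^2)$. Consider the
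following two-level arena $\mathcal{K}_m$, whose upper level states are
absorbing. At the lower level state $i$, player~1 announces an instruction~$I$.
Player~2 either moves to an upper level state $u_{i,I}$ or lets $I$ be executed.
The instructions $0$ and $1$ lead to upper level states $u^0$ and~$u^1$. Any other
instruction leads to a lower level state of the stated type with the stated
successors. Player~1 can always reach the upper level by announcing~$0$.

Given a stopping game, put $r(u^0)=2$ and $r(u^1)=3$. Put $r(u_{i,I})=3$ if $I$
is the instruction of state $i$, and $r(u_{i,I})=1$ otherwise. Let $v(i)$ be the
value of $i$ in the stopping game. Player~1 secures $2+v(i)$ by announcing the
true instructions and playing optimally. Player~2 concedes at most $2+v(i)$ by
leaving at the first false announcement and otherwise playing optimally. So
$\val_{\mathcal{K}_m}(r)(i)=2+v(i)$. Given a flattening of $\mathcal{K}_m$ with
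discount factor $1/2$, we can therefore solve all stopping games with $m$ states
in time polynomial in its size. Hard-wiring the flattening gives the second bound.
\end{proof}

\begin{corollary}\label{cor:main}
The following hold for flattenings with discount factor $1/2$.
\begin{enumerate}
\item Every two-level arena of size $n$ has a flattening that can be computed in
time $2^{O(\log^2n)}$.
\item Every two-level MDP has a flattening, with two players, that can be computed
in polynomial time.
\item All two-level arenas have flattenings of polynomial size if and only if SSG
is in $\mathrm{P/poly}$. Flattenings can be computed in polynomial time if and
only if SSG is in~$\mathrm{P}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Both constructions in Theorem~\ref{thm:main} take time polynomial in $n$ and in
the size of the given circuit or flattening. This proves~(3), and with
Theorem~\ref{thm:qp} it proves~(1). For~(2), restrict the codes to MDPs and use
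the last sentence of Lemma~\ref{lem:form}.
\end{proof}

\para{Random cycles are necessary.}
A \emph{random cycle} is a cycle through a probabilistic state that has at least
two successors. In our construction only the gates $\Fix$ create random cycles.
They cannot be avoided, whatever the discount factor.

\begin{theorem}\label{thm:cycles}
There are two-level MDPs of size polynomial in $m$ all of whose flattenings
without random cycles have size $2^{\Omega(m)}$.
\end{theorem}

\begin{proof}
The upper level states $u_*,u_0,\dots,u_{m-1}$ are absorbing. From $s$, chance
moves to $u_*$ with probability $2^{-m}$, and to a state $t_i$ with probability
$2^{i-m}$ for $0\le i<m$. At $t_i$, player~1 moves to $u_i$ or returns to~$s$. The
value at $s$ is
\[
\max_{J\subseteq\{0,\dots,m-1\}}\
\frac{r(u_*)+\sum_{i\in J}2^ir(u_i)}{1+\sum_{i\in J}2^i}.
\]
The set $J$ is the unique maximizer near the point with $r(u_*)=2$, with
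$r(u_i)=3$ for $i\in J$, and with $r(u_i)=1$ otherwise. So for each $q\le2^m$, the
value is linear on some open set, with coefficient $1/q$ on $r(u_*)$.

Take a flattening of size $L$ with discount factor $\beta'$ and no random cycles.
Let $D$ be the product of all denominators in its description and of the
numerators of $1-\beta'^{\,l}$ for $1\le l\le L$. Then $\log D=O(L^3)$. Under pure
memoryless strategies there are finitely many plays, and each ends in a
deterministic cycle of length at most~$L$. So the expected payoff is a linear form
in $r$ with coefficients in $\ints[1/D]$. The value is a max-min of finitely many
such forms, so on an open set where it is linear it equals one of them. Hence
every prime up to $2^m$ divides~$D$. Chebyshev's bound gives
$\log D=\Omega(2^m)$.
\end{proof}

The same argument applies to feed-forward circuits over $\max$, $+$ and
multiplication by rational constants, since the coefficients of their linear
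pieces lie in the ring generated by those constants.

\para{Small coefficients.}
The multiplier $C$ of Lemma~\ref{lem:compile} grows exponentially with the depth
of the program. A polynomial multiplier suffices if we accept an exponentially
small error and a longer horizon.

\begin{theorem}\label{thm:small}
There is a constant $c$ with the following property. For every two-level arena
$\A$ of size $n\ge2$ and every integer $d\ge1$, there are a one-level arena $\A'$,
a map $\iota$, a number $C=O(nd^2)$, and rewards $\Lambda r$ of the form $0$ or
$\pm Cr(u)$, such that
\[
\big|\val_\A(r)(s)-\val_{\A'}(\Lambda r)(\iota(s))\big|\le2^{1-d}\norm{r}
\qquad\text{for all } s \text{ and all } r>0 .
\]
The size and the horizon of $\A'$ are at most $\big(nd\,T((nd)^c)\big)^c$.
\end{theorem}

\begin{proof}
We use a feed-forward circuit of $\max$, $\min$ and rational linear combinations,
and give each gate a \emph{weight}~$L$. Inputs have weight~$1$, and the
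constant~$0$ has weight~$0$. A maximum or minimum has the larger weight of its
arguments. A combination $\sum_ia_ig_i$ has weight $\sum_i|a_i|L(g_i)$.

For gates of positive weight, the numbers $\pm g/L(g)$ are values of an acyclic
undiscounted game with terminal payoffs $0$ and $\pm r(u)$. Indeed, a linear
combination is a chance move, and the lighter argument of a maximum or minimum is
diluted by a chance move to payoff~$0$. Dilute all outputs to a common
weight~$L^*$, and insert delays so that all plays from them have a common length
$D\ge2$. Make the terminal states absorbing and use discount factor $1-1/D$. This
multiplies the values by $(1-1/D)^D\ge1/4$, so a multiplier $C\le4L^*$ restores
the outputs. It remains to approximate $f(r)=\val_\A(r)(s)$ with weight $O(nd^2)$.

Let $\rho=\norm{r}$ and $N=2n(d+1)+1$. For $0\le h<N$ put
$\xi_u=r(u)/\rho+h/N\in[0,2)$. Call $h$ \emph{good} if $2^j\xi_u$ is at distance
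at least $1/(2N)$ from the integers for all $u$ and all $0\le j\le d$. As $N$ is
odd, each pair $(u,j)$ excludes at most one~$h$. So more than half of the $h$ are
good.

For each $u$ define $e_0=\xi_u-1$ and $e_j=2^{-j}-|e_{j-1}|$. This recurrence
computes $\rho e_j$ with weight at most~$3$. By induction, $|e_j|$ is the distance
from $\xi_u$ to the nearest odd multiple of $2^{-j}$, and $e_j$ changes sign at
those points. So for good $h$, the signs of $e_0,\dots,e_j$ determine
$\lfloor2^j\xi_u\rfloor$. These sign bits and their negations are available at
scale $\rho_j=2^{-j}\rho/(2N)$, as $\min(\rho_j,\max(0,\pm\rho e_l))$ for
$l\le j$. After moving negations to the inputs, we can simulate any Boolean
circuit on these bits by $\min$ and $\max$ alone, with weight at most~$3$.

Let $y_j=\max(0,\,2^{-j}\lfloor2^j\xi\rfloor-h/N)$ coordinatewise, let
$\varphi_j=2^{-j}\lfloor2^jf(y_j)\rfloor$, and let $\varphi_{-1}=0$. By
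Lemma~\ref{lem:form}, $|\varphi_j-f(r/\rho)|\le2^{1-j}$. Hence
$\Delta_j=2^j(\varphi_j-\varphi_{j-1})$ is an integer in $[-6,6]$. A Boolean
circuit obtained from Lemma~\ref{lem:form} outputs it at scale $\rho_j$, as the
difference of two sums of six bits. Then
\[
\rho\,\varphi_d=2N\sum_{j=0}^d\rho_j\Delta_j
\]
has weight at most $72N(d+1)$, and for good $h$ it is within $2^{1-d}\rho$
of~$f(r)$. The median over all $h$ satisfies the same two bounds.
\end{proof}

\section{Conclusion}

The lower level of a two-level discounted game can be removed exactly, and for
all positive rewards at once. With an unrestricted discount factor this takes
polynomial time. With discount factor $1/2$ the size needed is polynomially
related to the circuit complexity of simple stochastic games, so every faster
algorithm for those games improves the bound. Our exact flattenings with discount
factor $1/2$ use very large coefficients. We do not know whether polynomial
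coefficients suffice for exact flattenings of quasi-polynomial size and horizon.

\end{document}
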